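# The Number of Change-Points of the Lasso Path in Logistic and Limit Imbalanced Regression by Binary Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lasso path of a linear regression with $p$ predictors has at most $(3^p+1)/2$ segments. We determine the corresponding worst case for logistic regression by binary predictors and for its limit imbalanced version. Suppose that each observation contains at most $k$ ones. With the rescaled likelihood of the limit problem, the largest number of change-points is $k^{(1+o(1))p}$ as $k\to\infty$. With the logistic likelihood it is $(p/k)^{(1+o(1))kp}$ when $1\ll k\ll p$. Without sparsity, these numbers are $p^{(1+o(1))p}$ and $2^{\Theta(p^2)}$. For both likelihoods, $p^3$ unweighted observations already produce $p^{\Theta(p)}$ change-points. Finally, when the predictors are negatively correlated under every exponential tilting, one coefficient of the limit path can still enter or leave the model $2^p/(32p)$ times.

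MS classification: Primary 62J07, 62J12; secondary 14P05, 90C31.

## 1 Introduction

Model selection by the lasso [14] compares the models met along the regularization path. An exact path following method has to stop at each *change-point*, where a coefficient enters or leaves the model. For least squares, the path is piecewise linear and is computed by LARS [5]. A sign pattern never occurs on two different segments, and Mairal and Yu [10] proved that the largest number of segments is $(3^p+1)/2$. Gärtner, Jaggi and Maria [7] had obtained an exponential lower bound for support vector machines. Li and Singer [9] showed that Gaussian noise on the design makes the least squares path polynomial. Path following is also used for logistic regression [12], but no comparable worst-case result seems to have been published for it.

Runge [13] studied this problem for spontaneous reports databases, where predictors are binary, rows are sparse and cases are rare. Replicating the controls infinitely often, a degenerate form of Owen's limit [11], leads him to a rescaled likelihood with a simpler path. He solves independent and orthogonal designs (see also [4] for a categorical variable), singles out a $\beta$-dependent negative correlation condition, and proposes approximate algorithms with one matrix inversion per change-point. Their low cost rests on an empirical observation: a coefficient that has vanished seldom comes back.

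We ask how often a coefficient can come back, how much the imbalanced limit simplifies the path, and whether sparsity or negative correlation helps. Table 1 gives the main answers.

| Binary data | Least squares [10] | Limit imbalanced | Logistic |
|---|---|---|---|
| at most $k$ ones per row, $1\ll k\ll p$ | $\le p\log 3$ | $\sim p\log k$ | $\sim pk\log(p/k)$ |
| unrestricted | $\le p\log 3$ | $\sim p\log p$ | $\Theta(p^2)$ |
| at most $p^3$ observations | $\le p\log 3$ | $\Theta(p\log p)$ | $\Theta(p\log p)$ |

*Table 1. Logarithm of the largest number of change-points.*

The results are arranged as follows.

- In Section 2, we bound the number of change-points by counting complex solutions of the first order equations.
- In Section 3, we show that real change-points can be almost as numerous as these complex solutions. This gives the first two rows of Table 1. Multiplying oscillations from one variable to the next is the idea behind deformed products [1] and the examples of [7, 10]. Here the oscillations come from the curvature of the likelihood, and each variable multiplies their number by an unbounded factor.
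- In Section 4, we obtain superexponential paths from polynomially many observations. This needs a different construction, because the counts used in Section 3 are enormous.
- In Section 5, we study negative correlation. It forbids resurgence while all coefficients have the same sign, but one coefficient of the opposite sign is enough for an exponential path.

## 2 The lasso path and its algebraic bound

### 2.1 Two likelihoods

A row $x\in\{0,1\}^p$ is identified with the set of predictors equal to one. It carries $n_x^1$ cases and $n_x^0$ controls, and its linear predictor is $\eta_x=\beta_0+x\cdot\beta$. We consider

$$\ell(\beta_0,\beta)=\sum_x\big(n_x\,\varphi(\eta_x)-n_x^1\eta_x\big)$$

in two situations:

- the *logistic model*, with $\varphi(\eta)=\log(1+e^\eta)$ and $n_x=n_x^0+n_x^1$;
- the *limit model*, with $\varphi(\eta)=e^\eta$ and $n_x=n_x^0$.

In the limit model, minimizing over $\beta_0$ leaves, up to a constant,

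$$|n^1|\Big(\log\sum_x n_x^0e^{x\cdot\beta}-\overline N^1\cdot\beta\Big),\tag{2.1}$$

where $|n^1|$ is the number of cases and $\overline N^1$ is their mean row. This is minus the logarithm of the rescaled likelihood of [13].

We call $n_x\varphi'(\eta_x)-n_x^1$ the *residual* of $x$. The derivative $\partial_j\ell$ is the sum of the residuals of the rows containing $j$, and $\partial_0\ell$ is the sum of all residuals.

We always assume that the rows with $n_x>0$ affinely span $\mathbb R^p$ and that $\ell$ has a minimizer. These are the usual rank and overlap conditions. The Hessian of $\ell$ is then positive definite. For $\lambda>0$, the function $\ell+\lambda\|\beta\|_1$ has a unique minimizer $(\hat\beta_0(\lambda),\hat\beta(\lambda))$, characterized by

$$\partial_0\ell=0,\qquad \partial_j\ell=-\lambda\operatorname{sign}\beta_j\ \text{ if }\beta_j\ne0,\qquad|\partial_j\ell|\le\lambda\ \text{ if }\beta_j=0.\tag{2.2}$$

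A *change-point* is a value $\lambda>0$ at which $\operatorname{sign}\hat\beta$ is not locally constant. Consider all data sets with integer counts, at most $p$ predictors and at most $k$ ones per row. We write $K(p,k)$ for their largest number of change-points in the logistic model, and $K^*(p,k)$ in the limit model.

A function *has $M$ sign changes* if it takes non-zero values of alternating signs at $M+1$ increasing points. This property survives small perturbations.

### 2.2 Upper bounds

We use the theorem of Kouchnirenko and Bernstein [8, 2]: if $d$ polynomials in $d$ variables have their exponents in a polytope $P$, they have at most $d!\operatorname{vol}(P)$ isolated common zeros in $(\mathbb C\setminus\{0\})^d$.

**Theorem 2.1.** *Let a data set have $p$ predictors and $q$ distinct rows, each with at most $k$ ones. Its number of change-points is at most*

$$\min\big\{2p(2k+1)^{p-1},\ \sqrt e\,2^pp!\big\}$$

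*in the limit model, and at most $p\,(2(k+1)q+1)^p$ in the logistic model.*

*Proof.* Let $\lambda^*$ be a change-point, $S$ the support of $\hat\beta(\lambda^*)$, $s$ its signs and $r=|S|$. Set the coefficients outside $S$ to zero. By the implicit function theorem, the equations $\partial_0\ell=0$ and $\partial_i\ell=-\lambda s_i$ $(i\in S)$ define locally a complex analytic curve parametrized by $\lambda$.

Along this curve, consider the functions $\partial_j\ell\pm\lambda$ for $j\notin S$. If each of them were either non-zero at $\lambda^*$ or identically zero, the curve would satisfy (2.2) for all real $\lambda$ near $\lambda^*$, with constant signs. Hence some function $\partial_j\ell+s_j\lambda$, with $s_j=\pm1$, has an isolated zero at $\lambda^*$.

Substitute $\lambda=-s_j\partial_j\ell$ in the other equations. We obtain an isolated solution of $r+1$ equations in the unknowns $z_i=e^{\beta_i}$, $i\in S\cup\{0\}$, and this solution determines $\lambda^*$. There are $\binom pr(p-r)2^{r+1}$ such systems for each $r$.

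In the limit model, the exponents lie in the pyramid with apex $0$ and base $\{1\}\times\{y\in[0,1]^r:\sum y_i\le k\}$. Each system thus has at most $\min(k^r,r!)$ isolated solutions. In the logistic model, multiplying by $\prod_x(1+e^{\eta_x})$ gives polynomials of degree at most $D=(k+1)q$, hence at most $D^{r+1}$ isolated solutions. Summing over $0\le r<p$ gives the three bounds. ∎

## 3 Paths that approach the algebraic bound

### 3.1 Removing the penalty

It is convenient to allow real counts, and to let $\lambda$ act on a few equations only. A data set with $d$ predictors is an *$M$-oscillator* if there are $\delta\in\{-1,0,1\}^d$ and $0<\lambda_0<\dots<\lambda_M$ with the following property. The equations

$$\partial_0\ell=0,\qquad\partial_j\ell=-\lambda\delta_j\quad(1\le j\le d)\tag{3.1}$$

have a solution at each $\lambda_l$. In these solutions, one distinguished coefficient $\beta_*$ is non-zero and alternates in sign with $l$, and all the other coefficients, intercept excepted, are positive.

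**Lemma 3.1.** *Let an $M$-oscillator have $d$ predictors and at most $k\ge2$ ones per row. There is a data set with integer counts, at most $d+4\lceil d/(k-1)\rceil$ predictors and at most $k$ ones per row whose path has at least $M$ change-points.*

*If the counts of the oscillator are integers, they are unchanged. One row is added for each new predictor, with counts bounded in terms of $\lambda_M$ and of the $\ell^1$ norms of the solutions of (3.1).*

*Proof.* Choose at most $2\lceil d/(k-1)\rceil$ sets $G$ of at most $k-1$ predictors, so that predictor $j$ belongs to exactly $1-\delta_j$ of them. For each $G$, add two predictors $G^+$, $G^-$ and two rows:

- $G\cup\{G^+\}$, with $W$ cases and one control;
- $\{G^-\}$, with one case and $W$ controls.

Take the solution of (3.1) at $\lambda=\lambda_l$. Choose $\beta_{G^+}$ and $\beta_{G^-}$ so that these two rows have residuals $-\lambda$ and $+\lambda$. Their linear predictors tend to $+\infty$ and $-\infty$ with $W$. Thus $\beta_{G^+}>0>\beta_{G^-}$ for an integer $W$ bounded as stated.

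Let $s$ equal $-1$ on the predictors $G^-$ and $+1$ elsewhere. The vector just built is the unique critical point of the strictly convex function $\ell+\lambda\,s\cdot\beta$ for the enlarged data. If $\beta_*>0$, it satisfies (2.2), so $\operatorname{sign}\hat\beta(\lambda)=s$. If $\beta_*<0$, then $\operatorname{sign}\hat\beta(\lambda)\ne s$, for otherwise the lasso solution would be a second critical point. Both conclusions hold in a neighbourhood of $\lambda_l$, so each interval $(\lambda_l,\lambda_{l+1})$ contains a change-point.

These finitely many critical points depend continuously on the counts. If necessary, we replace the non-zero counts by nearby rationals and multiply by a common denominator, which only rescales $\lambda$. ∎

### 3.2 Chains of coefficients

**Lemma 3.2.** *Let $\psi_0,\dots,\psi_J$ be smooth functions on $\mathbb R$, with $J\ge1$, $\psi_j''>0$ and $\psi_j'(b_j)=0$. Suppose that, for every $j<J$ and every set $\Xi$ of $N$ real numbers, we are given a smooth function $R(u,v,\varepsilon)$, defined for small $\varepsilon$ and vanishing at $\varepsilon=0$, such that*

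$$P(u)=\partial_\varepsilon\partial_vR(u,b_{j+1},0)$$

*has simple zeros on $\Xi$ and no other zero. Then one can choose $R_0,\dots,R_{J-1}$ among these functions, and arbitrarily small $\varepsilon_j>0$, so that*

$$F(u)=\sum_{j=0}^J\psi_j(u_j)+\sum_{j=0}^{J-1}R_j(u_j,u_{j+1},\varepsilon_j)$$

*has the following property. On some interval $[0,\bar\lambda]$, the equation $\nabla F(u)=(-\lambda,0,\dots,0)$ has a continuous solution $u(\lambda)$, as close to $b$ as we wish. The Hessian of $F$ is positive definite along it, and $u_J-b_J$ has $N^J$ sign changes.*

*Proof.* We add the terms $R_j$ one at a time. Before $R_j$ is added, we maintain that $u_i\equiv b_i$ for $i>j$, and that $u_j-c$ has $N^j$ sign changes for some constant $c$. For $j=0$ this holds with a small $\bar\lambda$, because $u_0$ is strictly monotone.

Take $N^j+1$ points at which $u_j-c$ alternates. Choose the elements of $\Xi$ closer to $c$ than all the corresponding values of $u_j$. Between two consecutive points, $u_j$ crosses the whole of $\Xi$. Hence $P(u_j(\lambda))$ has $N^{j+1}$ sign changes.

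Add $R(u_j,u_{j+1},\varepsilon)$. The implicit function theorem gives a nearby solution $u^\varepsilon$ on the compact interval $[0,\bar\lambda]$, with positive definite Hessian. The coordinates $i>j+1$ remain equal to $b_i$. The equation of index $j+1$ reads $\psi_{j+1}'+\partial_vR=0$, whence

$$u^\varepsilon_{j+1}(\lambda)-b_{j+1}=-\varepsilon\,\frac{P(u_j(\lambda))}{\psi_{j+1}''(b_{j+1})}+O(\varepsilon^2).$$

For small $\varepsilon$, this function has $N^{j+1}$ sign changes. ∎

Both applications use a partial fraction expansion. For $0<A_0<\dots<A_N$,

$$\frac{\prod_{\xi\in\Xi}(z-e^\xi)}{\prod_{c=0}^N(1+A_cz)}=\sum_{c=0}^N\frac{r_c}{1+A_cz},\qquad r_c=\frac{\prod_{\xi\in\Xi}(-1/A_c-e^\xi)}{\prod_{c'\ne c}(1-A_{c'}/A_c)}.\tag{3.2}$$

The sign of $r_c$ is $(-1)^c$.

From now on $b_j=1$ for $j<J$ and $b_J=0$. The predictors with coefficients $u_0,\dots,u_J$ are called *levels*, and the pair $\{j,j+1\}$ is *link $j$*.

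### 3.3 The limit imbalanced path

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, for $3\le k\le p$,*

$$\Big(\frac{c_0k}{\log k}\Big)^p\le K^*(p,k)\le2p(2k+1)^{p-1}.$$

*In particular, $\log K^*(p,k)\sim p\log k$ as $k\to\infty$, uniformly in $p\ge k$.*

*Proof.* The upper bound is Theorem 2.1. For the lower bound we may assume that $k$ is large, by decreasing $c_0$.

Let $g=\lfloor(k-1)/2\rfloor$. Partition the links into at most $J/g+2$ blocks, each made of at most $g$ links of the same parity. The links of a block are then pairwise disjoint. For each block $B$, introduce $N+1$ *class predictors* $(B,c)$, $0\le c\le N$.

A row of class $(B,c)$ consists of that class predictor and of any subset of the levels occurring in $B$. It has at most $2g+1\le k$ ones. The numbers of controls of these rows are the coefficients of

$$f_{B,c}(z)=\prod_{j\in B}\Big[(1+A_cz_j)(1+z_{j+1})+\varepsilon_jr_{j,c}\,z_{j+1}\Big],\qquad A_c=c+1.$$

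Here $(r_{j,c})_c$ is given by (3.2) for a set $\Xi$ depending on $j$. This polynomial has degree one in each of its variables, and positive coefficients when the $\varepsilon_j$ are small.

The numbers of cases in a class are proportional to the terms of $f_{B,c}$ at $\varepsilon=0$ and $z_j=e^{b_j}$, and they sum to one. Finally, the empty row carries one case and $W$ controls. All rows carry both cases and controls, and they affinely span the space.

The equations of the intercept and of the class predictors give

$$\beta_0=-\log W,\qquad\beta_{B,c}=\log W-\log f_{B,c}(e^u).$$

After this substitution, $\ell$ equals $\sum_{B,c}\log f_{B,c}(e^u)$ plus an affine function of $u$. At $\varepsilon=0$ it is a sum of functions $\psi_j(u_j)$ with $\psi_j''>0$, and the choice of the cases gives $\psi_j'(b_j)=0$. The remaining terms are

$$R_j(u,v,\varepsilon)=\sum_{c=0}^N\log\Big(1+\frac{\varepsilon r_{j,c}\,e^v}{(1+A_ce^u)(1+e^v)}\Big).$$

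The associated function $P(u)$ is a positive multiple of (3.2) at $z=e^u$, so Lemma 3.2 applies. For large $W$ the class coefficients are positive, and we have an $N^J$-oscillator with

$$d\le J+1+(N+1)(J/g+2).$$

Take $N=\lfloor k/\log k\rfloor$. Since $p\ge k$, the data set of Lemma 3.1 has at most $p$ predictors for some $J=p-O(p/\log k)$. Therefore

$$\log K^*(p,k)\ge J\log N\ge p\,(\log k-\log\log k-O(1)).\qquad∎$$

### 3.4 The logistic path

In the last proof, each pole of (3.2) costs one class predictor per block. In the logistic model, every *subset* of the auxiliary predictors gives its own pole.

**Theorem 3.2.** *For large $p$, uniformly in $3\le k\le p$,*

$$\log K(p,k)=\Theta\big(pk\log(ep/k)\big).$$

*If $k\to\infty$ and $k/p\to0$, then $\log K(p,k)\sim pk\log(p/k)$. Moreover,*

$$(\tfrac14-o(1))\,p^2\le\log_2K(p,p)\le(1+o(1))\,p^2.$$

*Proof.* The upper bounds follow from Theorem 2.1, since $q\le\min\{(ep/k)^k,2^p\}$.

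Fix positive integers $g,h,H$ with $g+h+1\le k$ and $h<H$. Partition the levels $1,\dots,J$ into at most $J/g+2$ groups $G$, each made of at most $g$ levels of the same parity. Add one predictor $\mu_G$ for each group, and $H$ *offset predictors*. Put

$$\gamma_i=2^i(g+1)\quad(1\le i\le H),\qquad S_G=1+\sum_{j\in G}b_j.$$

A row has *target $\pi$ and weight $W$* if it carries $We^\pi$ cases and $W$ controls. Its contribution to $\ell$ is then minimal at $\eta=\pi$. We take the following *heavy rows*, of weight $W$:

- the empty row, with target $0$;
- each offset predictor $i$ alone, with target $\gamma_i$;
- each set $G\cup\{\mu_G\}$, with target $S_G$.

We also take each level $j$ alone, with target $b_j$ and weight one. Together these rows ensure the rank and overlap conditions. The $u_j$ and the linear predictors of the heavy rows form a system of linear coordinates. For the moment, hold the latter at their targets. The rows $\{j\}$ then supply the functions $\psi_j$.

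Let $C_0,\dots,C_N$ be the subsets of $h$ offset predictors, so that $N=\binom Hh-1$. Order them by their sums $\gamma(C)=\sum_{i\in C}\gamma_i$. Consecutive sums differ by more than $g$. For link $j$, let $G$ be the group of $j+1$, which does not contain $j$. Add the following rows.

| Index | Row | Linear predictor $\eta_c$ |
|---|---|---|
| $c$ even | $\{j,j+1\}\cup C_c$ | $u_j+u_{j+1}+\gamma(C_c)$ |
| $c$ odd | $\{j,\mu_G\}\cup(G\setminus\{j+1\})\cup C_c$ | $u_j-u_{j+1}+S_G+\gamma(C_c)$ |

They have at most $k$ ones. At $u_{j+1}=b_{j+1}$, write $e^{\eta_c}=A_ce^{u_j}$. Since $0\le\log A_c-\gamma(C_c)\le g$, the $A_c$ are increasing. Give row $c$ no control and $\varepsilon|r_c|$ cases, with $r_c$ as in (3.2). These rows contribute

$$R=\varepsilon\sum_c|r_c|\log(1+e^{-\eta_c}),\qquad\text{so that}\qquad P(u)=-\sum_c\frac{(-1)^c|r_c|}{1+A_ce^u}.$$

As $(-1)^c|r_c|=r_c$, Lemma 3.2 applies. With $u$ close to $b$, the coefficients of the $\mu_G$ are close to one.

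Now release the heavy rows, and divide their first order equations by $W$. The system depends smoothly on $1/W$. At $1/W=0$ it is the system just solved, with an invertible block triangular Jacobian. For large $W$ we therefore have an $N^J$-oscillator with $d\le J+J/g+H+3$.

It remains to choose the parameters so that Lemma 3.1 uses at most $p$ predictors. We use $\binom Hh\ge(H/h)^h$ in the first two cases.

- For the uniform statement, take $g=1$, $H=\lfloor p/6\rfloor$, $J=\lfloor p/13\rfloor$ and $h=\min(k-2,\lfloor H/2\rfloor)$. Then $\log N=\Omega(k\log(ep/k))$.
- For $1\ll k\ll p$, take $g=\lfloor\sqrt k\rfloor$, $h=k-g-1$ and $H=\lceil p/\log(p/k)\rceil$. We can take $J\sim p$, and $\log N\ge(1-o(1))k\log(p/k)$.
- For $k=p$, take $g=\lfloor\sqrt p\rfloor$, $H=\lfloor p/2\rfloor$ and $h=\lfloor H/2\rfloor$. We can take $J\sim p/2$, and $\log_2N\sim p/2$. ∎

**Remark 3.1.** In Lemma 3.1, the number of controls on a row $\{G^-\}$ can be increased freely. The logistic lower bounds thus hold with an arbitrarily large ratio of controls to cases. The simplification seen in Table 1 belongs to the rescaled likelihood, and no finite imbalance ratio guarantees it.

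## 4 Long paths from small data sets

The sets $\Xi$ of Section 3 must be placed with extreme precision. To avoid this, we give each level two coefficients, seen as one complex number. Each link will multiply its argument by a large factor, however small its modulus is.

**Theorem 4.1.** *For all large $p$, and for either model, there is a data set with at most $p$ binary predictors and at most $p^3$ observations whose path has at least $p^{p/300}$ change-points.*

With Theorem 2.1, this gives the last row of Table 1. The constant $1/300$ is not optimized.

### 4.1 A link with small counts

Let $\tau(\eta)=\tanh(\eta/2)$ in the logistic model and $\tau(\eta)=\sinh\eta$ in the limit model. Both functions are odd. Their Taylor coefficients of odd order $r$ satisfy $1/(2^rr!)\le|\tau_r|\le1$; for the first one, this uses the fact that the tangent numbers are positive integers. We write $\langle\cdot,\cdot\rangle$ for the real inner product on $\mathbb C$.

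**Lemma 4.1.** *There is an odd integer $m_0\ge27$ with the following property. For every odd $m\ge m_0$, there are signs $s_a\in\{-1,0,1\}$, $1\le a\le m^7$, and Gaussian integers $\alpha_l$, $0\le l<2m$, with $|\alpha_l|\le2m^3$, such that*

$$\Pi(w)=\sum_{l=0}^{2m-1}\mathrm i^l\sum_{a=1}^{m^7}s_a\,\tau\big(a\langle\alpha_l,w\rangle\big)$$

*is non-zero and makes an angle at most $2\pi/3$ with $w^m$ whenever $0<|w|\le2^{-m^8}$.*

*Proof.* We start with the pigeonhole argument of the Prouhet–Tarry–Escott problem [3]. To a subset of $\{1,\dots,m^7\}$, associate its power sums of odd orders $r<m^3$. There are at most $(m^{7m^3}+1)^{m^3}$ possible lists, which is less than $2^{m^7}$ for large $m$. Two subsets thus have the same list. Let $s\ne0$ be the difference of their indicators.

Let $N$ be the first odd integer with $\sum_as_aa^N\ne0$. Then $N\ge m^3$, and $N<2m^7$ by the Vandermonde determinant. Changing $s$ into $-s$ if needed, we have for $m^7|\eta|\le1/2$

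$$\sum_as_a\tau(a\eta)=\kappa\eta^N+O\big(m^7(m^7|\eta|)^{N+2}\big),\qquad\kappa\ge\frac1{2^NN!}.\tag{4.1}$$

Choose $\alpha_l$ within distance one of $m^3e^{\mathrm i\pi l/(2m)}$, and extend the sequence by $\alpha_{l+2m}=-\alpha_l$. Since $m$ and $N$ are odd, the terms $\mathrm i^l\langle\alpha_l,w\rangle^N$ have period $2m$ in $l$.

Suppose that $\arg w$ lies between $\pi l/(2m)$ and $\pi(l+1)/(2m)$. The terms $l$ and $l+1$ are positive multiples of $\mathrm i^l$ and $\mathrm i^{l+1}$. Their sum lies in the same closed quadrant as $w^m$, and its modulus is at least $(m^3\cos\frac{\pi}{4m}-1)^N|w|^N$. Each of the other $2m-2$ terms has modulus at most $(m^3\cos\frac\pi{2m}+1)^N|w|^N$. As $N\ge m^3$, together they cause a relative error $e^{-\Omega(m)}$.

The remainders in (4.1) cause a relative error at most $e^{O(m^7\log m)}|w|^2$. Both errors tend to zero as $m\to\infty$, so the angle is at most $\pi/2+o(1)$. ∎

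### 4.2 Proof of Theorem 4.1

Let $m$ be the largest odd integer not exceeding $p^{1/25}$, and put

$$J=\lfloor p/10\rfloor,\qquad E=2m^{10}=O(p^{0.4}),\qquad W=\lceil p^{3/2}\rceil.$$

We first allow rows with integer entries, and then make them binary without altering their linear predictors.

**Step 1: integer rows.** The coefficients are $w_j=u_j+\mathrm iv_j$, $0\le j\le J$, and a row is a linear form $y$ in them. The *pair $y$* consists of the rows $y$ and $-y$, each with one case and one control. We take:

- the pair $0$, and $W$ copies of each of the pairs $u_j$ and $v_j$;
- for each $j<J$, the pairs $a\langle\alpha_l,w_j\rangle-s_a\langle\mathrm i^l,w_{j+1}\rangle$ with $s_a\ne0$, given by Lemma 4.1 with parameter $m_j$.

Here $m_j=m_0$ for $j<m^8$, and $m_j=m$ otherwise. We denote the corresponding function $\Pi$ by $\Pi_j$. A link has at most $2m^8$ pairs, with entries bounded by $E$.

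Finally, move one case from the row $-v_0$ to the row $v_0$. In the logistic model, also move one control in the opposite direction. This adds $-2v_0$ to $\ell$.

For $0\le\lambda\le2$, we minimize $\ell+\lambda u_0$. A row with one case and one control exceeds its loss at $\eta=0$ by at least a constant times $\min(\eta^2,|\eta|)$. Put $T=|\beta_0|+\max_j\max(|u_j|,|v_j|)$. One of the rows repeated $W$ times has $|\eta|=T$, whereas $|\lambda u_0-2v_0|\le4T$. Comparing with the origin, we see that the minimizer exists and that $T=O(1/W)$. It is continuous in $\lambda$.

In the logistic model $\beta_0=0$, because the rows come in opposite pairs. In both models, a pair $y$ therefore contributes $2e^{\beta_0}\tau(y)\nabla y$ to the gradient. Put $\Pi_{-1}=(2\mathrm i-\lambda)/(2e^{\beta_0})$ and $w_{J+1}=0$. The first order equations of level $j$ give

$$W\tau_1w_j=\Pi_{j-1}+O\big(m^8E^2(|w_j|+|w_{j+1}|)\big),\tag{4.2}$$

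where $\Pi_{j-1}$ is evaluated at $w_{j-1}$ for $j\ge1$.

We have $m^8E^2=O(p^{1.12})=o(W)$ and $|\Pi_j(w_j)|=O(m^8E|w_j|)$. A descending induction in (4.2) gives $|w_{j+1}|\le|w_j|/2$ for all $j$. Consequently $|w_j|\le2^{-m_j^8}$, and

$$W\tau_1w_j=(1+o(1))\,\Pi_{j-1},$$

with a complex error that is uniform in $j$ and $\lambda$. By Lemma 4.1 and an ascending induction, no $w_j$ vanishes, and $w_{j+1}/w_j^{m_j}$ is never a negative real number.

Let $\Delta_j$ be the increment of a continuous argument of $w_j$ between $\lambda=0$ and $\lambda=2$. Then $\Delta_0=\pi/4+o(1)\ge1/2$. Since $m_j\ge27$, we get by induction

$$\Delta_{j+1}\ge m_j\Delta_j-2\pi\ge m_j\Delta_j/2.$$

Thus $\Delta_J\ge\frac12(m/2)^{J-m^8}=p^{(1/250-o(1))p}$, and $u_J$ has at least $p^{p/300}$ sign changes on $(0,2]$.

**Step 2: entries in $\{-1,0,1\}$.** We borrow the disjoint recovery sets of coding theory [6]. Split the real coefficients into four families, according to the letter $u$ or $v$ and the parity of $j$. A row has at most one non-zero entry in each family. Identify each family with a subset of its own plane $\mathbb F_\varpi^2$, where $\varpi$ is a prime between $\sqrt p$ and $2\sqrt p$.

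For each line $\Lambda$ of slope $1,\dots,E-1$ that meets a family, add a predictor. Give it as coefficient the sum of the coefficients on $\Lambda$. This adds $O(p^{0.9})$ predictors. Write $e_i$ and $e_\Lambda$ for the coordinate vectors. For an old predictor $i$, put

$$\rho_{i,0}=e_i,\qquad\rho_{i,r}=e_\Lambda-\sum_{i'\in\Lambda,\ i'\ne i}e_{i'}\quad(1\le r<E),$$

where $\Lambda$ is the line of slope $r$ through $i$. For fixed $i$, these $E$ vectors have disjoint supports. The inner product of each of them with the new coefficient vector is the coefficient of $i$.

Replace each row $y$ by the $E$ rows

$$\sum_i\operatorname{sign}(y_i)\,(\rho_{i,r+1}+\dots+\rho_{i,r+|y_i|}),\qquad r\in\mathbb Z/E\mathbb Z,$$

each with the counts of $y$. They have entries in $\{-1,0,1\}$ and the same residual as $y$. Their sum is $\sum_iy_i\rho_i$, where $\rho_i=\sum_r\rho_{i,r}$. The new gradient is therefore $\sum_i(\partial_i\ell)\rho_i=-\lambda\rho_{u_0}$, and the intercept equation still holds. Hence (3.1) is satisfied with $\delta=\rho_{u_0}$. The new rows include $0$ and all the $\rho_{i,r}$, so they affinely span the space.

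**Step 3: binary entries.** Replace each predictor by two predictors with the same coefficient, and each row by two rows. An entry $1$ becomes $(1,1)$ and an entry $-1$ becomes $(0,0)$. An entry $0$ becomes $(1,0)$ in the first row and $(0,1)$ in the second. Subtract from the intercept the sum of the coefficients of Step 2. Linear predictors are unchanged. Since the residuals sum to zero, each new predictor has the same derivative as the one it replaces, and (3.1) holds.

To check the rank, take an affine function that vanishes on the new rows, with coefficients $(c_i',c_i'')$. Averaging over twin rows shows that $c'+c''=0$ and that the constant term is zero. Subtracting twin rows gives $\sum_{i:\,x_i=0}c_i'=0$ for every row $x$ of Step 2. Using successively $x=0$, $x=\rho_{i,0}$ and $x=\rho_{i,r}$, we find $c'=0$.

We now have $d=4J+o(p)$ binary predictors. All coefficients, including the intercept, are $O(E/W)=o(1/d)$. We distinguish one of the two predictors whose coefficient is $u_J$.

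**Step 4: positive coefficients.** For each predictor $i$ other than the distinguished one, add a predictor $\bar\imath$, equal to $1-x_i$ on the existing rows. Add also a row made of all the new predictors except $\bar\imath$, with $d$ cases and $d+1$ controls. With $\omega=\log(1+1/d)$, set

$$\beta'_{\bar\imath}=\beta_0+\omega,\qquad\beta'_i=\beta_i+\beta'_{\bar\imath},\qquad\beta_*'=\beta_*,\qquad\beta_0'=\beta_0-\sum_i\beta'_{\bar\imath}.$$

The old rows keep their linear predictors. The new rows have linear predictor $-\omega$, hence residual zero. So (3.1) holds with $\delta_{\bar\imath}=-\delta_i$. The rank condition holds as well: the linear predictors of the old rows determine $(\beta_0,\beta)$, and those of the new rows then determine the $\beta'_{\bar\imath}$. Every row carries cases and controls, which gives overlap.

All coefficients except $\beta'_*$ and the intercept are now positive, and $|\beta_0'|+\|\beta'\|_1=O(1)$. We have an oscillator with $8J+o(p)$ predictors and $O(JWE+d^2)=O(p^{2.9})$ observations. Lemma 3.1, with $k=p$, adds at most four predictors and a bounded number of observations. ∎

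## 5 Negative correlation structure

In this section we work in the limit model, with the form (2.1) and $t=\lambda/|n^1|$. We call a design *negatively correlated* if, for every $\beta\in\mathbb R^p$, distinct predictors have non-positive covariance under the distribution proportional to $n_x^0e^{x\cdot\beta}$. This is the $\beta$-dependent negative correlation of [13], required everywhere and not only along the path. In combinatorics it is known as the Rayleigh property [16].

### 5.1 Coefficients of one sign

The next statement is an instance of Topkis's monotonicity argument [15].

**Proposition 5.1.** *Let the design be negatively correlated, and let $t<t'$. If $\hat\beta(t)\ge0$ and $\hat\beta(t')\ge0$, then $\hat\beta(t')\le\hat\beta(t)$ coordinatewise. A non-negative path thus has at most $p$ change-points.*

*Proof.* Let $F$ be (2.1) divided by $|n^1|$. Its mixed second derivatives are non-positive, so $F(\beta\vee\beta')+F(\beta\wedge\beta')\le F(\beta)+F(\beta')$. Compare $\beta=\hat\beta(t)$ with $\beta\vee\beta'$ at penalty $t$, and $\beta'=\hat\beta(t')$ with $\beta\wedge\beta'$ at penalty $t'$. Adding the two inequalities gives $0\le(t-t')\|(\beta'-\beta)_+\|_1$. ∎

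The same holds for non-positive paths, by changing $\beta$ into $-\beta$.

### 5.2 One coefficient of the opposite sign

Suppose that each control lists $k$ drugs chosen uniformly among $2p-2$, of which $p$ are in the model. The rows are the sets $x$ with $|x|\le k$, with weights $\binom{p-2}{k-|x|}$. We call this the *uniform design*. Let $M_i$ be the number of compositions of $i$ into parts at most $k-1$, so that

$$M_0=1,\qquad M_i=\sum_{l=\max(0,\,i-k+1)}^{i-1}M_l.$$

**Theorem 5.1.** *Let $3\le k\le p-2$. There is a negatively correlated data set, with the rows of the uniform design and control frequencies arbitrarily close to it, for which $\hat\beta_p(t)$ alternates at least $M_{p-k}$ times between zero and non-zero values.*

*For $k=3$, this is the Fibonacci number of index $p-2$. For $p\ge7$ and $k=\lceil\log_2p\rceil+2$, it is at least $2^p/(32p)$.*

*Proof.* **Negative correlation.** Write $\sigma_a$ for the elementary symmetric polynomials. The generating polynomial of the uniform design is $\sigma_k(z_1,\dots,z_p,1,\dots,1)$, with $p-2$ ones. Under any tilting, the odds ratio of two predictors is $\sigma_k\sigma_{k-2}/\sigma_{k-1}^2$, evaluated at the other $2p-4$ arguments. By Newton's inequalities it is at most $(k-1)/k$. Changing each weight by a factor in $[1/\vartheta,\vartheta]$ multiplies an odds ratio by at most $\vartheta^4$. Hence every design close enough to the uniform one, on the same rows, is negatively correlated.

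**The first $p-1$ predictors.** Let the cases follow the uniform design tilted by $z=(2,\dots,2,1)$. Their means are

$$\overline N_1^1=\dots=\overline N^1_{p-1}=\mu,\qquad\overline N^1_p=\frac k{p-1}-\mu.$$

They remain fixed while we perturb the controls.

Let $g(z_1,\dots,z_{p-1})=\sum_x g_xz^x$ be the generating polynomial of the controls on the first $p-1$ predictors. Let $z(t)=e^{\beta(t)}$ solve

$$\partial_{\beta_j}\log g(e^\beta)=\mu-t\qquad(1\le j\le p-1).\tag{5.1}$$

For the uniform design, all the $z_j(t)$ are equal and strictly decreasing. They are larger than one on some interval $[0,t_0]$. After a small perturbation of $g$, the solution remains analytic and larger than one on this interval. Put $u=z_{p-1}$ and $z_0=1$.

We perturb $g$ in steps $i=1,\dots,p-k-1$, and maintain two properties after step $i$:

1. $g$ is symmetric in $z_{i+1},\dots,z_{p-1}$, so that these variables equal $u$ along the solution;
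2. for $0\le l\le i$, the function $z_l/u$ minus a suitable constant has $M_l$ sign changes.

Both hold for $i=0$. At step $i$, put

$$Q_i=\prod_{l=\max(0,\,i-k+1)}^{i-1}(z_l-\kappa_lu).$$

Choose the $\kappa_l$ close to the constants of property 2. By analyticity, we can make the zeros of the factors along the solution simple and distinct, by avoiding finitely many values for each $\kappa_l$ in turn. Then $Q_i$ has $M_i$ sign changes.

Let $\nu=p-1-i\ge k$. In $(z_i-u)Q_i$, replace each power $u^a$ by $\sigma_a(z_{i+1},\dots,z_{p-1})/\binom\nu a$. The resulting polynomial $R$ has degree at most one in each variable and total degree at most $k$. Replace $g$ by $g+\varepsilon R$. For small $\varepsilon$ the rows are unchanged, and property 1 holds.

At $\varepsilon=0$, exchanging $i$ and $p-1$ fixes both $g$ and the solution. So $e_i-e_{p-1}$ is an eigenvector of the Hessian of $\log g(e^\beta)$, with an eigenvalue $\chi(t)>0$. Along the solution we also have $R=0$, $\partial_{\beta_i}R=uQ_i$ and $\partial_{\beta_{p-1}}R=-uQ_i/\nu$. Differentiating (5.1) gives

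$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\log\frac{z_i}u=-\Big(1+\frac1\nu\Big)\frac{u\,Q_i}{\chi\,g}.$$

Thus $z_i/u-1$ has $M_i$ sign changes for small $\varepsilon>0$, and the earlier sign changes persist.

**The last predictor.** Form $Q_{p-k}$ in the same way, and replace its powers of $u$ as above, using the last $k$ variables of $g$. We obtain a polynomial $Q$ of degree at most one in each variable and total degree at most $k-1$. It has $M_{p-k}$ sign changes along the solution. Define the controls on all $p$ predictors by

$$f=g+(z_p-1)\Big(\sum_xg_x\,\frac{k-|x|}{p-1}\,z^x+\varepsilon Q\Big).$$

Without the perturbations, this is exactly the uniform design.

At $z_p=1$ we have $f=g$. Hence $(\beta(t),0)$ is the lasso solution of the model without predictor $p$. By (5.1), at this point,

$$\partial_{\beta_p}\log f-\overline N_p^1=\frac{k-(p-1)(\mu-t)}{p-1}-\overline N^1_p+\varepsilon\frac Qg=t+\varepsilon\frac Qg.$$

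Fix $M_{p-k}+1$ positive values of $t$ at which $Q$ alternates, and take $\varepsilon>0$ small. By (2.2), $\hat\beta_p(t)=0$ at those where $Q<0$, and $\hat\beta_p(t)\ne0$ at those where $Q>0$. The inequalities involved are strict, so the counts can be made rational, and then integer.

Finally, there are $2^{i-1}$ compositions of $i$, and a proportion at most $i\,2^{-(k-1)}$ of them have a part larger than $k-1$. For $k=\lceil\log_2p\rceil+2$, this gives $M_{p-k}\ge2^{p-k-2}\ge2^p/(32p)$. ∎

## 6 Conclusion and perspectives

For least squares, the length of the lasso path is limited by the number of sign patterns. For the two likelihoods studied here, patterns recur, and the worst case is governed by the algebraic degree of the first order equations. This gives a precise meaning to the simplification sought in [13]. With a bounded number $k\ge3$ of drugs per report, the worst logistic path has $p^{\Theta(p)}$ change-points, whereas the worst limit imbalanced path has $2^{\Theta(p)}$. Negative correlation does not lower this last order, unless the coefficients share one sign.

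These are worst-case results. The change-points that we construct are tightly packed and the resurgent coefficient stays very small. They do not contradict the good behaviour of approximate paths on real reports, but they rule out any polynomial-time method that lists all change-points of the exact path.

Three questions remain open. We have located the leading constant of $\log_2K(p,p)$ only between $1/4$ and $1$. We do not know whether the sharp exponents of Section 3 can be reached with counts of polynomial bit length. Nor do we know whether negative correlation bounds the number of change-points by $2^{O(p)}$ when the rows are dense.
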